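# The Information Limits of Fate Inference from Population Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory inference reconstructs the motion of cells from population snapshots in which each cell is measured once. Its main output is the coupling between initial and final states, which gives the probability that a cell of one type reaches a given fate. We determine how accurately these probabilities can be learned for a diffusion on the torus whose drift is a gradient, sufficiently smooth in space and $\alpha$-Hölder in time, with $0\le\alpha\le1$. For $n$ cells collected at $N+1$ times fixed in advance, the minimax error of every nontrivial fate probability has order $n^{-\gamma}+N^{-1-\alpha}$, where $\gamma=\min\{1/2,(2+4\alpha)/(5+4\alpha)\}$. The parametric rate is therefore attainable exactly when $\alpha\ge1/4$. Below this threshold, the same rate is optimal for the entire coupling in total variation. It equals $n^{-2/5}+N^{-1}$ for drifts with no regularity in time, although such drifts admit no uniformly consistent estimator. Both bounds rest on an expansion in which small loops of the population density move cells along Lie brackets of gradient fields.

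## 1. Introduction

Single-cell experiments follow a developing population by sampling it at several times (Schiebinger et al., 2019). Measurement destroys the cell, so the data describe the population at each time without linking any early state to a later one. If cells follow a diffusion with gradient drift and known diffusivity, the complete curve of population densities determines these links (Lavenant et al., 2024). An experiment reveals only finitely many points of that curve, each through finitely many cells.

The missing information has a geometric component. The density can trace a small loop and return to its starting value while the cells inside it are rearranged. Each loop may be too small to detect, yet the rearrangements caused by many loops accumulate.

This limits the accuracy of the quantities that these experiments are meant to deliver, such as the fraction of cells that begin in one state and end in another. It also affects how a budget of cells should be divided among collection times.

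The consistency theorem of Lavenant et al. (2024) gives no rate. Later quantitative results concern the population densities or the velocity field. Neither settles the question for fates, because the densities at two times do not determine their coupling, and the velocity turns out to be much harder to estimate than the coupling. To our knowledge, the optimal accuracy of fate inference was unknown, including whether the parametric rate is possible.

We prove three results.

- **Geometry of fate identification.** A change in the density curve alters a fate probability by a linear term and a signed-area term. The remainder is quadratic in the distance between the densities, even when the two drifts are far apart.
- **Minimax rate for fate probabilities.** The optimal error is $n^{-\gamma}+N^{-1-\alpha}$ up to constants, for every pair of nonconstant initial and terminal features.
- **Minimax rate for the coupling.** For $\alpha<1/4$, this is also the optimal error for the joint law of the initial and final states in total variation.

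## 2. Related Work

**Trajectory inference from snapshots.** Hashimoto et al. (2016) learn potential-driven diffusions from population data, and Weinreb et al. (2018) describe the ambiguity caused by rotational drifts. Lavenant et al. (2024) establish identifiability and consistency for time-dependent gradient drifts. Chizat et al. (2022) give a grid-free algorithm for this model. Yao et al. (2025) obtain statistical rates for the density curve. The preprint *Minimax Estimation of Velocity Fields from Snapshots and Trajectories* (2026) treats the velocity field, and Nguyen and Malysheva (2026) study which non-gradient drift components can be recovered. Our target is the two-time coupling, whose rate is faster than any bound obtained through the $L^2$ error of the drift.

**Lie brackets and unobserved motion.** Brackets of gradient fields govern the curvature of Wasserstein space (Otto, 2001). Abdelgalil and Georgiou (2024) study the resulting holonomy for Gaussian populations. The corrector in our expansion is the integration-by-parts device used for oscillatory controls (Sussmann and Liu, 1991). For differential equations with exactly observed planar drivers, Gusev et al. (2026) obtain information radii $N^{-1}$ and $N^{-2}$ under speed and acceleration bounds. Our lower bounds use their technique of placing loops and bumps in observation gaps, on an interval where a transported sensitivity does not vanish. Here the driver is a curve of densities and is observed only through samples.

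**Estimation of nonlinear functionals.** For a density of smoothness $\beta$, the integrated square of its $m$-th derivative has minimax rate $n^{-1/2}+n^{-4(\beta-m)/(4\beta+1)}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995). Our exponent is the formal value of this expression at $\beta=1+\alpha$ and $m=1/2$. From this literature we use second-order correction of a pilot estimate, the smoothness gained by autocorrelation (Giné and Nickl, 2008), and random-sign lower bounds (Ingster and Suslina, 2003).

## 3. Problem Formulation

**Dynamics.** Let $d\ge2$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Write $\|y\|_j=\|(1-\Delta)^{j/2}y\|_{L^2}$ for the norm of the Sobolev space $H^j(\mathbb T^d)$, and $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing. Dots denote time derivatives. Integrals written without a differential are over $\mathbb T^d$. A cell follows

$$dX_t=\nabla\Psi_t(X_t)\,dt+\sqrt2\,dW_t,\qquad 0\le t\le1,$$

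and $\rho_t$ is the density of $X_t$. Fix $\alpha\in[0,1]$, an integer $s\ge d+1$, and $M>1$. The class $\mathcal P$ consists of the pairs $(\rho_0,\Psi)$, with $\Psi$ measurable in time, that satisfy

$$\rho_0\ge\frac1M,\quad \|\rho_0\|_s\le M,\quad \|\nabla\Psi_t\|_s\le M,\quad \|\nabla\Psi_t-\nabla\Psi_{t'}\|_s\le M|t-t'|^\alpha .$$

For $\alpha=0$, no continuity in time is required.

**Fate probabilities.** Let $\pi$ be the joint density of $(X_0,X_1)$. For $f,g\in L^2(\mathbb T^d)$, define

$$\theta=\mathbb E[f(X_0)g(X_1)].$$

When $f$ and $g$ are indicators of two cell types, $\theta$ is the probability of starting in the first and ending in the second.

**Observations and information limits.** A schedule is a deterministic list $t_1,\dots,t_n\in[0,1]$ with at most $N+1$ distinct values, where $N\ge1$. It produces independent observations $Y_i\sim\rho_{t_i}$. The minimax risks are

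$$\mathfrak R_{n,N}(f,g)=\inf\sup_{\mathcal P}\mathbb E|\hat\theta-\theta|,\qquad \mathfrak R^{\rm TV}_{n,N}=\inf\sup_{\mathcal P}\mathbb E\|\hat\pi-\pi\|_{L^1}.$$

Both infima range over schedules and estimators.

## 4. Geometry of Fate Identification

### 4.1. Density curves and the area expansion

For a positive density $\rho$, let $G_\rho h$ be the mean-zero solution $\xi$ of $-\operatorname{div}(\rho\nabla\xi)=h-\int h$. The Fokker–Planck equation $\dot\rho=\Delta\rho-\operatorname{div}(\rho\nabla\Psi)$ says that, up to a function of time,

$$\Psi_t=\log\rho_t+\varphi_t,\qquad \varphi_t=G_{\rho_t}\dot\rho_t. \tag{1}$$

Set $q=d+8$. Call a Lipschitz curve of probability densities in $H^q$ *$\Lambda$-regular* if $\rho_t\ge1/\Lambda$ and $\|\rho_t\|_q+\|\dot\rho_t\|_q\le\Lambda$. Every such curve is the density curve of the diffusion with potential (1), so it determines a value $\theta(\rho)$.

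Fix a $\Lambda$-regular reference curve $\bar\rho$, with potentials $\bar\Psi,\bar\varphi$, and write $G=G_{\bar\rho_t}$. Under the reference diffusion, let

$$u_t(x)=\mathbb E[f(X_0)\mid X_t=x],\qquad v_t(x)=\mathbb E[g(X_1)\mid X_t=x].$$

With $\bar L=\Delta+\nabla\bar\Psi\cdot\nabla$, these functions solve

$$\dot u=\Delta u+\nabla(\log\bar\rho-\bar\varphi)\cdot\nabla u,\quad u_0=f,\qquad \dot v+\bar Lv=0,\quad v_1=g. \tag{2}$$

The first equation expresses that $\bar\rho u$ solves the Fokker–Planck equation. Split $u\nabla v$ into a gradient and a field that preserves $\bar\rho$:

$$u\nabla v=\nabla\psi+\zeta,\qquad \psi=-G\operatorname{div}(\bar\rho\,u\nabla v),\qquad \operatorname{div}(\bar\rho\,\zeta)=0. \tag{3}$$

The gradient part determines the linear sensitivity to a perturbation $\delta$ of the curve:

$$\mathcal L(\delta)=\langle z_0,\delta_0\rangle+\langle z_1,\delta_1\rangle+\int_0^1\langle w_t,\delta_t\rangle\,dt,$$

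where $z_0=fv_0-\psi_0$, $z_1=\psi_1$ and $w=-(\partial_t+\bar L)\psi$. The second-order sensitivity is the bilinear form

$$B_t(h,h')=\int h\,\zeta_t\cdot\nabla Gh'-\int\bar\rho_t\,(\nabla Gh\cdot\nabla u_t)(\nabla Gh'\cdot\nabla v_t).$$

**Theorem 4.1 (Area expansion).** *Let $\rho,\bar\rho$ be $\Lambda$-regular and put $\delta=\rho-\bar\rho$. Let $f,g\in L^2$ satisfy $\|f\|_{-d-1},\|g\|_{-d-1}\le1$. There is $C=C(d,\Lambda)$ such that*

$$\left|\theta(\rho)-\theta(\bar\rho)-\mathcal L(\delta)-\int_0^1B_t(\delta_t,\dot\delta_t)\,dt\right|\le C\sup_t\|\delta_t\|_q^2. \tag{4}$$

*The coefficients obey the following bounds.*

*(a) The $H^{-q}$ norms of $z_0,z_1,w_t$ are at most $C$. As a form on $H^q\times H^q$, $B_t$ is bounded by $C$ and is $C$-Lipschitz in $t$.*

*(b) $\|z_0\|_0^2+\|z_1\|_0^2+\int_0^1\|w_t\|_0^2\,dt\le C\|f\|_0^2\|g\|_0^2$.*

The remainder is small whenever the densities are close. No smallness of $\dot\delta$ is needed, so the expansion applies when the drift cannot be estimated. Appendix B contains the proof.

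### 4.2. The effect of a loop

When $\delta$ traces a short closed loop, the symmetric part of $B_t$ integrates to nearly zero. The effect of the loop is governed by $\Omega_t(h,h')=B_t(h,h')-B_t(h',h)$. Write $[V,V']=(V\cdot\nabla)V'-(V'\cdot\nabla)V$.

**Proposition 4.2 (Bracket formula).** *Let $\bar\rho$ be smooth and $0<t<1$. For smooth mean-zero $h,h'$,*

$$\Omega_t(h,h')=\int\bar\rho_t\,\zeta_t\cdot[\nabla Gh,\nabla Gh'].$$

*This vanishes for all such $h,h'$ only if $\zeta_t=0$.*

Thus, whenever $u_t\nabla v_t$ is not a gradient, some loop of densities changes the fate probability in proportion to its signed area. The formula is derived in Appendix B.4.

## 5. Minimax Limits of Fate Inference

Throughout this section,

$$\gamma=\min\left\{\frac12,\ \frac{2+4\alpha}{5+4\alpha}\right\}.$$

**Theorem 5.1 (Fate probabilities).** *Let $f,g\in L^2$, with neither almost everywhere constant, and let $s\ge19d+108$. There are constants $c,C>0$, independent of $n$ and $N$, such that*

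$$c\,(n^{-\gamma}+N^{-1-\alpha})\le\mathfrak R_{n,N}(f,g)\le C\,(n^{-\gamma}+N^{-1-\alpha}).$$

*The lower bound holds for every $s\ge d+1$.*

The exponent has a direct interpretation. The class permits $R$ consecutive loops of amplitude $A\asymp R^{-1-\alpha}$. Multiplying a loop by $-1$ preserves its signed area, so random signs hide the loops from the data without cancelling their total effect $RA^2$. They remain hidden while $n^2A^4/R$ is small, which gives the error $n^{-(2+4\alpha)/(5+4\alpha)}$. The matching estimator corrects a pilot value by estimating both terms of (4).

The theorem also gives the number of collection times that is necessary and sufficient for the best rate in $n$, namely order $n^{\gamma/(1+\alpha)}$.

| Time regularity of the drift | Minimax error | Collection times needed |
|---|---|---|
| None ($\alpha=0$) | $n^{-2/5}+N^{-1}$ | $n^{2/5}$ |
| Critical ($\alpha=1/4$) | $n^{-1/2}+N^{-5/4}$ | $n^{2/5}$ |
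| Lipschitz ($\alpha=1$) | $n^{-1/2}+N^{-2}$ | $n^{1/4}$ |

In comparison, every estimator of the drift has worst-case $L^2$ error at least of order $N^{-\alpha}$, however many cells are measured (Appendix D.3).

**Theorem 5.2 (The entire coupling).** *Let $0<\eta\le1/12$ and $s\ge d+12+(3d+16)/(2\eta)$. There are constants $c,C>0$, independent of $n$ and $N$, such that*

$$c\,(n^{-\gamma}+N^{-1-\alpha})\le\mathfrak R^{\rm TV}_{n,N}\le C\,\bigl(n^{-\gamma}+N^{-1-\alpha}+n^{-(1-\eta)/2}\bigr).$$

*The upper bound also holds in the supremum norm. If $\alpha<1/4$ and $\eta\le1-2\gamma$, the two bounds match.*

Appendix C proves the upper bounds of both theorems, and Appendix D proves the lower bounds.

## 6. Discussion and Limitations

The results isolate the effect of temporal resolution. The upper bounds assume a large number of spatial derivatives, which we have not optimized. With few derivatives, the rate may also depend on the dimension. For the entire coupling and $\alpha\ge1/4$, our bounds differ by a factor of at most $n^{\eta/2}$.

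The lower bounds concern deterministic schedules. Randomized or sequential collection times are not covered. The model also assumes a known diffusivity, a periodic state space, and no cell division or death.

The estimator uses the parameters of the class. It requires a projection onto a convex set of curves and the solution of linear elliptic and parabolic equations. We make no claim about its computational cost or empirical performance.

## 7. Conclusion

For spatially smooth gradient diffusions, fate probabilities can be learned from snapshots at the sharp rate $n^{-\gamma}+N^{-1-\alpha}$, even when the drift cannot be learned. Undetected loops of the population density rule out the parametric rate precisely when the drift has less than a quarter of a derivative in time.

## References

- Abdelgalil, M. and Georgiou, T. T. The holonomy of optimal mass transport: the Gaussian-linear case. Preprint, 2024.
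- Bickel, P. J. and Ritov, Y. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 1988.
- Birgé, L. and Massart, P. Estimation of integral functionals of a density. *Annals of Statistics*, 1995.
- Chizat, L., Zhang, S., Heitz, M., and Schiebinger, G. Trajectory inference via mean-field Langevin in path space. *NeurIPS*, 2022.
- Giné, E. and Nickl, R. A simple adaptive estimator of the integrated square of a density. *Bernoulli*, 2008.
- Gusev, R., Romanenkova, E., and Zaytsev, A. The information limits of neural controlled differential equations under sparse observations. arXiv preprint, 2026.
- Hashimoto, T., Gifford, D., and Jaakkola, T. Learning population-level diffusions with generative RNNs. *ICML*, 2016.
- Henry, D. *Geometric Theory of Semilinear Parabolic Equations*. Springer, 1981.
- Ingster, Yu. I. and Suslina, I. A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
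- Lavenant, H., Zhang, S., Kim, Y.-H., and Schiebinger, G. Toward a mathematical theory of trajectory inference. *Annals of Applied Probability*, 2024.
- *Minimax Estimation of Velocity Fields from Snapshots and Trajectories*. arXiv:2612.36014, 2026.
- Nguyen, N. D. and Malysheva, V. Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.
- Otto, F. The geometry of dissipative evolution equations: the porous medium equation. *Communications in Partial Differential Equations*, 2001.
- Schiebinger, G. et al. Optimal-transport analysis of single-cell gene expression identifies developmental trajectories in reprogramming. *Cell*, 2019.
- Sussmann, H. J. and Liu, W. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. *IEEE CDC*, 1991.
- Weinreb, C., Wolock, S., Tusi, B. K., Socolovsky, M., and Klein, A. M. Fundamental limits on dynamic inference from single-cell snapshots. *PNAS*, 2018.
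- Yao, R., Nitanda, A., Chen, X., and Yang, Y. Learning density evolution from snapshot data. Preprint, 2025.

## Appendix A. Mathematical Preliminaries

The symbols $\lesssim$ and $O(\cdot)$ hide constants depending on $d$, $\Lambda$ and the Sobolev indices involved. In Appendix C they may also depend on $\alpha,s,M,\eta$, and in Appendix D also on $f,g$. Statements about time derivatives hold for almost every $t$.

### A.1. Sobolev estimates

**Lemma A.1.** *Let $\ell>d/2$ be an integer.*

*(i) $\|ay\|_j\lesssim\|a\|_\ell\|y\|_j$ for $|j|\le\ell$. If $\rho\ge1/\Lambda$ and $\|\rho\|_\ell\le\Lambda$, then $\|1/\rho\|_\ell+\|\log\rho\|_\ell\lesssim1$.*

*(ii) If $\rho,\rho'\ge1/\Lambda$ have $H^{\ell+1}$ norms at most $\Lambda$, then for $-\ell-2\le j\le\ell$,*

$$\|G_\rho h\|_{j+2}\lesssim\|h\|_j,\qquad \|(G_\rho-G_{\rho'})h\|_{j+2}\lesssim\|\rho-\rho'\|_{\ell+1}\|h\|_j.$$

*(iii) Let $\sup_t\|b_t\|_\ell\le\Lambda$, and let $y$ solve $\dot y=\Delta y+b\cdot\nabla y$ or $\dot y=\Delta y-\operatorname{div}(by)$. For $0\le t'<t\le1$ and $1-\ell\le i\le j\le\ell$,*

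$$\|y_t\|_j\lesssim(t-t')^{-(j-i)/2}\|y_{t'}\|_i,\qquad \int_0^1\|y_t\|_1^2\,dt\lesssim\|y_0\|_0^2.$$

*Proof.* Part (i) consists of the standard Sobolev product and composition estimates.

In (ii), the first bound for $j=-1$ is the Lax–Milgram theorem. For $0\le j\le\ell$, it follows by induction from (i) and

$$-\Delta\xi=\frac{h-\int h}{\rho}+\nabla\log\rho\cdot\nabla\xi,\qquad \xi=G_\rho h.$$

Since $G_\rho$ is symmetric, duality gives the remaining indices. The second bound follows from $(G_\rho-G_{\rho'})h=G_\rho\operatorname{div}((\rho-\rho')\nabla G_{\rho'}h)$.

In (iii), the first-order term maps $H^j$ to $H^{j-1}$ by (i). Duhamel's formula gives

$$\|y_t\|_j\lesssim(t-t')^{-(j-i)/2}\|y_{t'}\|_i+\int_{t'}^t(t-\sigma)^{-1/2}\|y_\sigma\|_j\,d\sigma.$$

For $j-i\in\{0,1\}$, the singular Grönwall inequality (Henry, 1981, §7.1) bounds $\|y_t\|_j$ by a constant times the first term. Larger differences follow by splitting $[t',t]$ into $j-i$ equal parts. The last bound is the usual $L^2$ energy estimate. ∎

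### A.2. Regularity of the density curve

Put $p=s-4$. Let $\mathcal K$ be the convex set of Lipschitz curves of probability densities with

$$\rho_t\ge1/\Lambda,\qquad\|\rho_t\|_p+\|\dot\rho_t\|_p\le\Lambda,\qquad\|\dot\rho_t-\dot\rho_{t'}\|_p\le\Lambda|t-t'|^\alpha.$$

**Lemma A.2.** *If $p\ge q$, there is $\Lambda=\Lambda(d,s,M)$ such that every density curve generated by $\mathcal P$ lies in $\mathcal K$.*

*Proof.* The minimum principle gives $\rho_t\ge M^{-1}\exp(-\sup|\Delta\Psi|)$. Lemma A.1(iii) gives $\|\rho_t\|_s\lesssim1$, so the Fokker–Planck equation gives $\|\dot\rho_t\|_{s-2}\lesssim1$. Subtracting the equations at two times yields

$$\|\dot\rho_t-\dot\rho_{t'}\|_{s-4}\lesssim\|\rho_t-\rho_{t'}\|_{s-2}+\|\nabla\Psi_t-\nabla\Psi_{t'}\|_s\lesssim|t-t'|^\alpha.\qquad∎$$

### A.3. Time-weighted norms

The function $u_t$ may be rough near $t=0$, and $v_t$ near $t=1$. At each time, at least one of them is regular. To record this, set $\nu=d+1$ and $k=d+7=q-1$, and define

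$$|y|_{j,t}=\|y\|_{-\nu-j}+t^{(k+\nu)/2}\|y\|_{k-j},\qquad j=0,\dots,6.$$

**Lemma A.3.**

*(i) $|\nabla y|_{j+1,t}\lesssim|y|_{j,t}$ and $|ay|_{j,t}\lesssim\|a\|_k|y|_{j,t}$.*

*(ii) If $i+j\le6$, then $\|yy'\|_{-k}\lesssim|y|_{i,t}\,|y'|_{j,1-t}$.*

*(iii) If $\dot y=\Delta y+b\cdot\nabla y+F$ with $\sup_t\|b_t\|_k\lesssim1$, and $j\le5$, then $|y_t|_{j,t}\lesssim|y_0|_{j,0}+\sup_{t'}|F_{t'}|_{j,t'}$.*

*Proof.* Part (i) follows from Lemma A.1(i). For (ii), assume by symmetry that $t\le1/2$. Then $\|y'\|_{k-j}\lesssim|y'|_{j,1-t}$ and $k-j\ge\nu+i$, so $y'$ is a multiplier on $H^{-\nu-i}\subset H^{-k}$.

For (iii), Duhamel's formula reduces the claim to boundedness of the homogeneous flow from $|\cdot|_{j,t'}$ to $|\cdot|_{j,t}$. The flow is bounded on $H^{-\nu-j}$. For the weighted term, use boundedness on $H^{k-j}$ when $t'\ge t/2$. When $t'<t/2$, use the smoothing estimate from $H^{-\nu-j}$ to $H^{k-j}$. ∎

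## Appendix B. Proof of the Area Expansion

All quantities in Theorem 4.1 are bilinear in $(f,g)$. We prove the estimates for smooth $f,g$, and they extend to $L^2$ by continuity.

### B.1. Bounds on the coefficients

Equations (2) and Lemma A.3 give

$$|u_t|_{0,t}+|\dot u_t|_{2,t}+|v_t|_{0,1-t}+|\dot v_t|_{2,1-t}\lesssim1. \tag{5}$$

By Lemma A.3(ii), the products $u\nabla v$ and $\nabla u\otimes\nabla v$ and their time derivatives are bounded in $H^{-k}$. By Lemma A.1(ii) with $\ell=k$, the operator $G$ is bounded and Lipschitz in time. Hence $\psi,\dot\psi$ are bounded in $H^{1-k}$, and $\zeta,\dot\zeta$ are bounded in $H^{-k}$. Substitution into the definitions proves (a).

For (b), normalize $\|f\|_0=\|g\|_0=1$. Then $u$ and $v$ are bounded in $L^\infty_tL^2_x\cap L^2_tH^1_x$. For $t\le1/2$, the fields $\nabla v$ and $\nabla\dot v$ are bounded in $H^{k-3}$, and $\|\dot u\|_{-1}\lesssim\|u\|_1$. Therefore

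$$\|u\nabla v\|_0\lesssim1,\qquad \|u\nabla v\|_1+\|\partial_t(u\nabla v)\|_{-1}\lesssim\|u\|_1.$$

It follows that $\|\psi\|_1\lesssim1$ and $\|w\|_0\lesssim\|\psi\|_2+\|\dot\psi\|_0\lesssim\|u\|_1$.

For $t\ge1/2$, the identity $u\nabla v=\nabla(uv)-v\nabla u$ gives

$$\psi=uv-\int uv-\psi',\qquad\psi'=-G\operatorname{div}(\bar\rho\,v\nabla u).$$

The preceding argument bounds $\psi'$, with $u$ and $v$ exchanged. The function $t\mapsto\int uv$ is Lipschitz, and

$$(\partial_t+\bar L)(uv)=v\,(\partial_t+\bar L)u+2\nabla u\cdot\nabla v.$$

Thus $\|\psi\|_0\lesssim1$ and $\|w\|_0\lesssim1+\|v\|_1$. Since also $\|fv_0\|_0\lesssim1$, this proves (b).

### B.2. The corrector

Write $\varepsilon=\sup_t\|\delta_t\|_q$ and define

$$\lambda=\log(\rho/\bar\rho),\qquad\chi=\varphi-\bar\varphi,\qquad\xi=G\delta.$$

Then $\Psi-\bar\Psi=\lambda+\chi$. Subtracting the equations for $\varphi$ and $\bar\varphi$ gives

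$$-\operatorname{div}(\rho\nabla\chi)=\dot\delta+\operatorname{div}(\delta\nabla\bar\varphi). \tag{6}$$

Lemma A.1, equation (6) and Taylor's formula for the logarithm yield

$$\|\lambda\|_q+\|\xi\|_q+\|\chi-G\dot\delta\|_q+\|\dot\xi-G\dot\delta\|_q\lesssim\varepsilon,\qquad\|\lambda-\delta/\bar\rho\|_q\lesssim\varepsilon^2. \tag{7}$$

We also have $\|G\dot\delta\|_q\lesssim1$.

Let $\tilde u$ be the analogue of $u$ for the curve $\rho$. It solves $\partial_t\tilde u=\mathcal A\tilde u$ with $\tilde u_0=f$, where $\mathcal A=\Delta+\nabla(\log\rho-\varphi)\cdot\nabla$. Consequently,

$$(\partial_t-\mathcal A)(\tilde u-u)=\nabla(\lambda-\chi)\cdot\nabla u.$$

The coefficient $\chi$ need not be small. To cancel it, set $r=\tilde u-u+\nabla\xi\cdot\nabla u$. Then $r_0=\nabla\xi_0\cdot\nabla f$ and

$$(\partial_t-\mathcal A)r=\nabla(\lambda+\dot\xi-\chi)\cdot\nabla u+\nabla\xi\cdot\nabla\dot u-\mathcal A(\nabla\xi\cdot\nabla u).$$

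By (5) and (7), the right side is $O(\varepsilon)$ in $|\cdot|_{3,t}$. Lemma A.3(iii), followed by the equation itself, gives

$$|r_t|_{3,t}+|\dot r_t|_{5,t}+|\tilde u_t-u_t|_{3,t}\lesssim\varepsilon. \tag{8}$$

### B.3. The expansion and its remainder

The function $\rho\tilde u$ solves the Fokker–Planck equation with potential $\Psi$. Differentiating $\langle\rho_t\tilde u_t,v_t\rangle$ and integrating in time gives the exact identity

$$\theta(\rho)-\theta(\bar\rho)=\langle fv_0,\delta_0\rangle+\int_0^1\left(\int\rho\,\tilde u\,\nabla(\lambda+\chi)\cdot\nabla v\right)dt. \tag{9}$$

Each error below is bounded by pairing a coefficient in $H^k$ with a product controlled in $H^{-k}$ by Lemma A.3(ii).

For the term containing $\lambda$, equations (7), (8) and (3) give

$$\int\rho\tilde u\,\nabla\lambda\cdot\nabla v=\int\bar\rho\,u\nabla v\cdot\nabla\frac{\delta}{\bar\rho}+O(\varepsilon^2)=-\langle\Delta\psi+\nabla\log\bar\rho\cdot\nabla\psi,\delta\rangle+O(\varepsilon^2).$$

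For the term containing $\chi$, write $\tilde u\nabla v=\nabla\psi+\zeta+(\tilde u-u)\nabla v$. By (6), the first part contributes

$$\int\rho\nabla\chi\cdot\nabla\psi=\langle\psi,\dot\delta\rangle-\langle\nabla\bar\varphi\cdot\nabla\psi,\delta\rangle.$$

Since $\operatorname{div}(\bar\rho\zeta)=0$, the second contributes

$$\int\rho\nabla\chi\cdot\zeta=\int\delta\,\zeta\cdot\nabla\chi=\int\delta\,\zeta\cdot\nabla G\dot\delta+O(\varepsilon^2).$$

By (7), (8) and $\tilde u-u=r-\nabla\xi\cdot\nabla u$, the third contributes

$$-\int\bar\rho\,(\nabla G\delta\cdot\nabla u)(\nabla G\dot\delta\cdot\nabla v)+\langle\nabla\dot\xi,\bar\rho\,r\nabla v\rangle+O(\varepsilon^2).$$

By (5) and (8), both $\bar\rho\,r\nabla v$ and its time derivative are $O(\varepsilon)$ in $H^{-k}$. Since $\|\nabla\xi\|_k\lesssim\varepsilon$, integration by parts in time shows that

$$\int_0^1\langle\nabla\dot\xi,\bar\rho\,r\nabla v\rangle\,dt=O(\varepsilon^2).$$

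Insert these expressions into (9) and integrate $\langle\psi,\dot\delta\rangle$ by parts in time. The linear terms sum to $\mathcal L(\delta)$, and the two quadratic terms sum to $\int_0^1B_t(\delta_t,\dot\delta_t)\,dt$. This proves Theorem 4.1. ∎

### B.4. The bracket formula

Put $V=\nabla Gh$ and $V'=\nabla Gh'$. Since $h=-\operatorname{div}(\bar\rho V)$,

$$\int h\,\zeta\cdot V'=\int\bar\rho\Big(\sum_{i,j}V_iV'_j\,\partial_i\zeta_j+\zeta\cdot(V\cdot\nabla)V'\Big).$$

By (3), $\partial_i\zeta_j-\partial_j\zeta_i=\partial_iu\,\partial_jv-\partial_ju\,\partial_iv$. After antisymmetrization, the double sum therefore cancels the second term of $B_t$. What remains is the stated formula.

Suppose now that $\Omega_t=0$. The divergence-free field $\bar\rho\zeta$ is then orthogonal to all brackets of smooth gradients, including complex ones. For $a,b\in\mathbb Z^d$,

$$[\nabla e^{2\pi ia\cdot x},\nabla e^{2\pi i(b-a)\cdot x}]=(2\pi i)^3\,\bigl(a\cdot(b-a)\bigr)\,(b-2a)\,e^{2\pi ib\cdot x}.$$

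Let $m_b=\int\bar\rho\,\zeta\,e^{2\pi ib\cdot x}$. The divergence condition gives $b\cdot m_b=0$. For $|a|>|b|$ we have $a\cdot(b-a)\ne0$, so $a\cdot m_b=0$. These vectors $a$ span $\mathbb R^d$. Hence every $m_b$ vanishes and $\zeta=0$, which proves Proposition 4.2. ∎

## Appendix C. Minimax Upper Bounds

Assume the hypothesis of Theorem 5.2, which reads $p-q\ge(2q+d)/(2\eta)$. The hypothesis of Theorem 5.1 is the case $\eta=1/12$. Normalize $\|f\|_{-\nu},\|g\|_{-\nu}\le1$.

Lemma A.3 gives $|\theta|\lesssim1$, so we may assume that $n$ is large. Replacing $N$ by $\min\{N,\lfloor\sqrt n\rfloor\}$ changes the claimed bounds only by a constant, so assume $N\le\sqrt n$.

### C.1. The schedule and the pilot curve

Use the grid $i/N$, $i=0,\dots,N$. Take three independent batches, each with $m=\lfloor n/(5(N+1))\rfloor\asymp n/N$ cells at every grid time. Take $\lfloor n/5\rfloor$ further cells at each endpoint, and ignore any remaining cells.

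Let $P_j$ project onto spatial frequencies of length at most $2^j$, with $P_{-1}=0$. Set $\kappa_j=2^{j(2q+d)}$, and let $J$ be the largest index with $\kappa_J\le n^\eta$. For every probability measure $\mu$ and every $h\in H^p$,

$$\|P_j\mu\|_q^2\lesssim\kappa_j,\qquad\|(P_j-P_{j-1})h\|_q\lesssim\kappa_j^{-6}\|h\|_p,\qquad\|h-P_Jh\|_q\lesssim n^{-1/2}\|h\|_p. \tag{10}$$

**Lemma C.1 (Pilot).** *The first batch yields $\bar\rho\in\mathcal K$ such that $\varepsilon=\sup_t\|\rho_t-\bar\rho_t\|_q$ satisfies $\mathbb E\varepsilon^2\lesssim n^{-1/2}+N^{-2}$.*

*Proof.* Divide the grid into $L=\min\{N+1,\lfloor n^{1/4}\rfloor\}$ consecutive blocks whose sizes differ by at most one. For each $t$, take the block containing the nearest grid time, and let $\rho^\circ_t$ be $P_J$ applied to its empirical measure. By Lemma A.2 and (10), the bias in $H^q$ is $O(L^{-1}+n^{-1/2})$.

Each block averages order $n/L$ independent vectors of squared norm $O(\kappa_J)$. The centered average therefore has fourth moment $O((\kappa_JL/n)^2)$. Summing fourth moments over the blocks bounds the expected squared maximum by

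$$O(L^{3/2}\kappa_J/n)=O(n^{-13/24}).$$

Fix a countable subset of $\mathcal K$ that is dense in the norm of $C([0,1];H^q)$. Let $\bar\rho$ be its first element whose distance to $\rho^\circ$ is within $1/n$ of the infimum. Since $\rho\in\mathcal K$, we have $\varepsilon\le2\sup_t\|\rho^\circ_t-\rho_t\|_q+1/n$. ∎

We now condition on the first batch and apply Theorem 4.1 with this reference curve. The difference $\delta=\rho-\bar\rho$ is bounded and Lipschitz in $H^p$, with $\alpha$-Hölder derivative.

Let $T_i$ be the piecewise-linear hat functions of the grid, and put $\delta^N_t=\sum_iT_i(t)\delta_{i/N}$. Then

$$\sup_t\|\delta^N_t-\delta_t\|_p\lesssim N^{-1-\alpha}. \tag{11}$$

Let $\mu_i$ be the empirical measure of the second batch at time $i/N$. Define

$$\hat\delta_t=\sum_iT_i(t)(\mu_i-\bar\rho_{i/N})=\delta^N_t+Z_t,\qquad Z_t=\sum_iT_i(t)Z^i,\quad Z^i=\mu_i-\rho_{i/N}.$$

The third batch gives an independent copy $\hat\delta'=\delta^N+Z'$.

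The $Z^i$ are independent and centered, with $\mathbb E\|P_jZ^i\|_q^2\lesssim\kappa_j/m$. For any scalar function $F$, Cauchy–Schwarz gives

$$\sum_i\Big(\int_0^1T_i|F|\,dt\Big)^2\le\frac1N\int_0^1F^2\,dt. \tag{12}$$

Consequently, for deterministic $\Gamma_t\in H^{-q}$,

$$\mathbb E\Big(\int_0^1\langle\Gamma_t,P_jZ_t\rangle\,dt\Big)^2\lesssim\frac{\kappa_j}n\int_0^1\|\Gamma_t\|_{-q}^2\,dt. \tag{13}$$

### C.2. The linear term

With $\mu^{\rm in},\mu^{\rm out}$ the empirical measures of the endpoint batches, set

$$\hat{\mathcal L}=\langle P_Jz_0,\mu^{\rm in}-\bar\rho_0\rangle+\langle P_Jz_1,\mu^{\rm out}-\bar\rho_1\rangle+\int_0^1\langle P_Jw_t,\hat\delta_t\rangle\,dt.$$

By Theorem 4.1(a), (10) and (11), its bias for $\mathcal L(\delta)$ is $O(n^{-1/2}+N^{-1-\alpha})$. Since the densities are bounded, (12) gives

$$\operatorname{Var}\hat{\mathcal L}\lesssim\frac1n\Big(\|P_Jz_0\|_0^2+\|P_Jz_1\|_0^2+\int_0^1\|P_Jw_t\|_0^2\,dt\Big)\lesssim\frac{\min\{n^\eta,\|f\|_0^2\|g\|_0^2\}}n. \tag{14}$$

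The two bounds in the minimum come from parts (a) and (b) of Theorem 4.1.

### C.3. The area term

Set $a=\min\{\alpha,1/4\}$, $\tau=n^{-2/(5+4a)}$, and $\tau_j=\tau\kappa_j$ for $0\le j\le J$. Then

$$\tau^{1+2a}=\frac{\tau^{-3/2}}n=n^{-\gamma},\qquad n\tau\ge n^{3/5},\qquad\tau_J\le n^{-1/4}. \tag{15}$$

Choose a smooth probability density $\omega$ compactly supported in $(0,1/3)$. Define

$$K(\sigma)=3\omega(\sigma)-\tfrac32\omega(\sigma/2)+\tfrac13\omega(\sigma/3),\qquad K_j(\sigma)=\tau_j^{-1}K(\sigma/\tau_j),$$

and rescale $\omega$ to $\omega_j$ in the same way. For $0\le t\le1-\tau_j$, define the smoothed derivative

$$D_jy_t=-\int_0^{\tau_j}K_j'(\sigma)\,y_{t+\sigma}\,d\sigma.$$

Write $S_\sigma y_t=y_{t+\sigma}$. For Lipschitz $y$, integration by parts gives

$$D_jy_t=\int_0^{\tau_j}K_j(\sigma)\,\dot y_{t+\sigma}\,d\sigma=\dot y_t+\int_0^{\tau_j/3}\omega_j(\sigma)\,(S_\sigma-1)^3\dot y_t\,d\sigma. \tag{16}$$

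Decompose $B_t$ by spatial scale:

$$B^j_t(h,h')=B_t(P_jh,P_jh')-B_t(P_{j-1}h,P_{j-1}h').$$

Theorem 4.1(a) and (10) imply

$$|B^j_t(h,h')|+|\dot B^j_t(h,h')|\lesssim\min\bigl\{\|P_jh\|_q\|P_jh'\|_q,\ \kappa_j^{-6}\|h\|_p\|h'\|_p\bigr\}. \tag{17}$$

The area estimator is

$$\hat Q=\sum_{j=0}^JQ_j(\hat\delta,\hat\delta'),\qquad Q_j(y,y')=\int_0^{1-\tau_j}B^j_t(y_t,D_jy'_t)\,dt.$$

Finer spatial scales are smoothed over longer time windows, which makes the errors summable in $j$.

**Lemma C.2 (Area estimation).** *Conditionally on the pilot,*

$$\mathbb E\Big|\hat Q-\int_0^1B_t(\delta_t,\dot\delta_t)\,dt\Big|\lesssim n^{-\gamma}+N^{-1-\alpha}+\varepsilon^2.$$

*Proof.* By (10), replacing $B_t$ by $\sum_{j\le J}B^j_t$ changes the target by $O(n^{-1/2})$. Three errors remain.

*Smoothing.* Omitting $[1-\tau_j,1]$ from $\int_0^1B^j_t(\delta_t,\dot\delta_t)\,dt$ costs $O(\tau_j\varepsilon)$. Put $\beta_t=B^j_t(\delta_t,\cdot)$ on $[0,1-\tau_j]$ and $\beta_t=0$ elsewhere. By (16), the rest of the smoothing error is an average over $0<\sigma<\tau_j/3$ of

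$$\int_0^{1-\tau_j}\beta_t\bigl((S_\sigma-1)^3\dot\delta_t\bigr)\,dt=\int_0^{1-\tau_j+2\sigma}(\beta_{t-2\sigma}-2\beta_{t-\sigma}+\beta_t)\bigl(\dot\delta_{t+\sigma}-\dot\delta_t\bigr)\,dt.$$

The zero extension affects a set of length at most $4\sigma$, on which the integrand is $O(\varepsilon)$. Elsewhere, freezing $B^j$ at time $t$ costs $O(\sigma\varepsilon)$ and leaves

$$B^j_t\bigl(\delta_{t-2\sigma}-2\delta_{t-\sigma}+\delta_t,\ \dot\delta_{t+\sigma}-\dot\delta_t\bigr)=O(\kappa_j^{-6}\sigma^{1+2a}).$$

Summing over $j$ and using (15) gives

$$\sum_j\Big|Q_j(\delta,\delta)-\int_0^1B^j_t(\delta_t,\dot\delta_t)\,dt\Big|\lesssim n^{-\gamma}+n^{-1/4}\varepsilon. \tag{18}$$

*Interpolation.* Put $\beta^N_t=B^j_t(\delta^N_t,\cdot)$. Fubini's theorem and integration by parts give $Q_j(\delta^N,y)=\int_0^1\Gamma_t(y_t)\,dt$, where

$$\Gamma_t=K_j(t-1+\tau_j)\,\beta^N_{1-\tau_j}-K_j(t)\,\beta^N_0-\int_0^{1-\tau_j}K_j(t-t')\,\dot\beta^N_{t'}\,dt'. \tag{19}$$

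By (17), $\int_0^1\|\Gamma_t\|_{-p}\,dt\lesssim\kappa_j^{-6}$. By (16), $\|D_j\delta_t\|_p\lesssim1$. Hence (11) gives

$$|Q_j(\delta^N,\delta^N)-Q_j(\delta,\delta)|\le|Q_j(\delta^N,\delta^N-\delta)|+|Q_j(\delta^N-\delta,\delta)|\lesssim\kappa_j^{-6}N^{-1-\alpha}. \tag{20}$$

*Sampling.* We have

$$Q_j(\hat\delta,\hat\delta')-Q_j(\delta^N,\delta^N)=Q_j(Z,\delta^N)+Q_j(\delta^N,Z')+Q_j(Z,Z').$$

Let $\varepsilon_1=\sup_t\|\dot\delta_t\|_q$. Equation (16) gives $\|D_j\delta^N_t\|_q\lesssim\varepsilon_1$. Equations (17) and (19) give $\int_0^1\|\Gamma_t\|_{-q}^2\,dt\lesssim\varepsilon_1^2+\varepsilon^2/\tau_j$. The form $B^j_t$ factors through $P_j$, so (13) bounds the root mean square of each of the first two terms by a constant times

$$\sqrt{\kappa_j/n}\;\varepsilon_1+\varepsilon\,(n\tau)^{-1/2}.$$

The third term is a sum, over pairs $(i,i')$, of uncorrelated bilinear expressions in $P_jZ^i$ and $P_jZ'^{\,i'}$. Young's convolution inequality gives

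$$\|D_jT_{i'}\|_{L^2}\le\|K_j'\|_{L^2}\|T_{i'}\|_{L^1}\lesssim\tau_j^{-3/2}N^{-1}.$$

With (12), this yields

$$\mathbb E\,Q_j(Z,Z')^2\lesssim\frac{\kappa_j^2}{m^2}\sum_{i,i'}\Big(\int_0^{1-\tau_j}T_i\,|D_jT_{i'}|\,dt\Big)^2\lesssim\frac{\kappa_j^2}{n^2\tau_j^3}=\frac{n^{-2\gamma}}{\kappa_j}.$$

Since $J\lesssim\log n$ and $\kappa_J\le n^{1/12}$, the total expected sampling error is at most a constant times

$$n^{-11/24}\varepsilon_1+n^{-1/4}\varepsilon+n^{-\gamma}. \tag{21}$$

To bound $\varepsilon_1$, compare $\dot\delta$ with a difference quotient. This gives $\varepsilon_1\lesssim\varepsilon/\sigma+\sigma^a$ for $0<\sigma\le1/2$, and hence $\varepsilon_1\lesssim\varepsilon^{a/(1+a)}$. By Young's inequality for products,

$$n^{-11/24}\varepsilon_1\lesssim\varepsilon^2+n^{-\frac{11}{12}\cdot\frac{1+a}{2+a}}\le\varepsilon^2+n^{-\gamma}.$$

The last step uses

$$\gamma\,\frac{2+a}{1+a}=\frac{4+10a+4a^2}{5+9a+4a^2}\le\frac9{10}\qquad\text{for }0\le a\le\tfrac14.$$

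Finally, $n^{-1/4}\varepsilon\le n^{-1/2}+\varepsilon^2$. Adding (18), (20) and (21) proves the lemma. ∎

### C.4. Completion of the upper bounds

Set $\hat\theta=\theta(\bar\rho)+\hat{\mathcal L}+\hat Q$. Theorem 4.1, Section C.2, and Lemmas C.1 and C.2 give

$$\mathbb E|\hat\theta-\theta|\lesssim n^{-\gamma}+N^{-1-\alpha}+n^{-1/2}\min\{n^{\eta/2},\|f\|_0\|g\|_0\}.$$

Here we used $N^{-2}\le N^{-1-\alpha}$. This is the upper bound of Theorem 5.1.

The schedule and the pilot do not depend on $(f,g)$, and $\hat\theta$ is bilinear in $(f,g)$. Removing the normalization gives $|\theta(f,g)|\lesssim\|f\|_{-\nu}\|g\|_{-\nu}$ and

$$\mathbb E|\hat\theta(f,g)-\theta(f,g)|\lesssim\bigl(n^{-\gamma}+N^{-1-\alpha}+n^{-(1-\eta)/2}\bigr)\|f\|_{-\nu}\|g\|_{-\nu}.$$

Let $(e_i)$ be the real trigonometric orthonormal basis. It is uniformly bounded, and $\sum_i\|e_i\|_{-\nu}<\infty$ because $\nu=d+1$. Thus $\pi=\sum_{i,j}\theta(e_i,e_j)\,e_i\otimes e_j$ converges uniformly. Define $\hat\pi$ by replacing each coefficient with $\hat\theta(e_i,e_j)$. Summing the last display bounds $\mathbb E\|\hat\pi-\pi\|_\infty$ as claimed in Theorem 5.2. ∎

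## Appendix D. Minimax Lower Bounds

### D.1. A reference curve that is sensitive to loops

Take $\Psi=0$ and $\bar\rho_t=e^{t\Delta}\rho_0$, where $\rho_0$ is a smooth density with $\|\rho_0\|_s<M$ and $\min\rho_0>1/M$.

**Lemma D.1 (Nondegeneracy).** *If neither $f$ nor $g$ is constant, then $\rho_0$ can be chosen so that $\Omega_{1/2}\ne0$.*

*Proof.* Write $E=e^{\Delta/2}$. At time $1/2$ we have $v=Eg$ and $u=E(f\rho_0)/E\rho_0$. Since $E$ is injective, there is a point $x$ with $\nabla v(x)\ne0$. Since $d\ge2$, there is a unit vector $e$ orthogonal to $\nabla v(x)$.

Suppose that $\Omega_{1/2}=0$ for every allowed $\rho_0$. By Proposition 4.2, $u\nabla v$ is always a gradient. Its curl vanishes, so $\nabla u(x)$ is parallel to $\nabla v(x)$ and $\partial_eu(x)=0$.

Take $\rho_0=1+\sigma h$, with $h$ smooth and mean-zero. Evaluating $\partial_eu(x)$ and its $\sigma$-derivative at $\sigma=0$ gives

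$$\partial_eEf(x)=0,\qquad \partial_eE\bigl[(f-Ef(x))\,h\bigr](x)=0.$$

The first identity extends the second to all smooth $h$. If $\mathsf p$ is the kernel of $E$, it follows that $(f(y)-Ef(x))\,\partial_e\mathsf p(x-y)=0$ for almost every $y$. The function $\partial_e\mathsf p$ is real analytic and not identically zero, so it is nonzero almost everywhere. Hence $f$ is constant, a contradiction. ∎

Fix this reference curve. Consider smooth perturbations $\delta$ that have zero spatial mean and vanish near $t=0$ and $t=1$. Define

$$\|\delta\|_*=\sup_t\bigl(\|\delta_t\|_{s+q}+\|\dot\delta_t\|_{s+q}\bigr)+\sup_{t\ne t'}\frac{\|\dot\delta_t-\dot\delta_{t'}\|_{s+q}}{|t-t'|^\alpha}.$$

For small $\|\delta\|_*$, the curve $\rho=\bar\rho+\delta$ is positive. Since $\bar\rho$ solves the heat equation, $\rho$ is generated by the potential $G_\rho(\dot\delta-\Delta\delta)$. By Lemma A.1(ii), the $H^s$ norm and the Hölder constant of its gradient are $O(\|\delta\|_*)$.

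Thus there is $c_0>0$ such that all curves with $\|\delta\|_*\le c_0$ come from $\mathcal P$ and are $\Lambda$-regular with a common $\Lambda$. Also fix a nonnegative $\omega\in C_c^\infty(0,1)$ with $\int_0^1\omega'(t)^2\,dt=1$.

### D.2. Loops hidden by sampling noise

By Lemma D.1 and continuity of $B_t$, there are smooth mean-zero $h_1,h_2$ and a closed interval $I\subset(0,1)$ on which $\Omega_t(h_1,h_2)\ge2$.

Fix any schedule. Divide $I$ into $2R$ windows of length $\tau=|I|/(2R)$. At least $R$ windows contain at most $n/R$ observations in their interiors. Select $R$ such windows, with left endpoints $b_1,\dots,b_R$. For $\sigma\in\{-1,1\}^R$, set

$$\delta^\sigma_t=A\sum_{j=1}^R\sigma_j\Big[\omega'\Big(\frac{t-b_j}\tau\Big)h_1+\omega\Big(\frac{t-b_j}\tau\Big)h_2\Big],\qquad A=c_1R^{-1-\alpha}.$$

The first two time derivatives are $O(AR)$ and $O(AR^2)$, so $\|\delta^\sigma\|_*\lesssim AR^{1+\alpha}=c_1$. Fix $c_1$ so that $\|\delta^\sigma\|_*\le c_0/2$.

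**Separation.** We have $\int_0^1\omega\omega'\,dt=\int_0^1\omega'\omega''\,dt=0$ and $\int_0^1\omega\omega''\,dt=-1$. Freezing $B_t$ on window $j$ therefore gives

$$\int_{b_j}^{b_j+\tau}B_t(\delta^\sigma_t,\dot\delta^\sigma_t)\,dt=A^2\bigl(\Omega_{b_j}(h_1,h_2)+O(\tau)\bigr),$$

for either value of $\sigma_j$. The remainder in (4) is $O(A^2)$. For all $R$ larger than a constant, it follows that

$$\theta(\bar\rho+\delta^\sigma)-\theta(\bar\rho)\ge RA^2+\mathcal L(\delta^\sigma). \tag{22}$$

The last term is odd in $\sigma$. For at least half of the sign vectors, the left side is therefore at least $RA^2$.

**Indistinguishability.** Let $\mathbb P_0$ be the law of the data under $\bar\rho$, and let $\mathbb P_1$ be the mixture over uniform signs. Put $\mathsf v_i=\int(\delta^\sigma_{t_i})^2/\bar\rho_{t_i}$. This number does not depend on $\sigma$, is $O(A^2)$, and is at most one for large $R$. With $\sigma'$ an independent copy of $\sigma$,

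$$1+\chi^2(\mathbb P_1\|\mathbb P_0)=\prod_{j=1}^R\mathbb E\prod_{i\text{ in window }j}(1+\sigma_j\sigma_j'\mathsf v_i)\le\cosh^R\Big(\frac{CnA^2}R\Big)\le\exp\Big(\frac{C^2n^2A^4}{2R}\Big).$$

Take $R=R_0\lceil n^{2/(5+4\alpha)}\rceil$, with $R_0$ a large constant. Then $\chi^2\le1/4$, and hence $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le1/4$.

**Risk.** For any estimator, let $\mathcal E=\{\hat\theta\ge\theta(\bar\rho)+RA^2/2\}$. Its risk at $\bar\rho$ is at least $\frac12RA^2\,\mathbb P_0(\mathcal E)$. By (22), its average risk over the signs is at least $\frac12RA^2\bigl(\frac12-\mathbb P_1(\mathcal E)\bigr)$. These two bounds sum to at least $RA^2/8$. Therefore

$$\mathfrak R_{n,N}(f,g)\ge\frac{RA^2}{16}\gtrsim n^{-(2+4\alpha)/(5+4\alpha)}. \tag{23}$$

### D.3. The grid term and the parametric term

We first find a reference curve with nonzero linear sensitivity at an interior time. Apply (22) with one fixed large $R$ and one fixed choice of windows. This gives a smooth $\delta^0$, independent of the schedule, with $\|\delta^0\|_*\le c_0/2$ and $\theta(\bar\rho+\delta^0)\ne\theta(\bar\rho)$.

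By Theorem 4.1, the map $x\mapsto\theta(\bar\rho+x\delta^0)$ is differentiable on $[0,1]$. Its derivative is $\int_0^1\langle w_t,\delta^0_t\rangle\,dt$, with $w$ computed at $\bar\rho+x\delta^0$. By the mean value theorem, this derivative is nonzero at some curve $\rho^*=\bar\rho+x\delta^0$.

Use $\rho^*$ as the reference from now on. It is smooth, so $w$ is smooth on $(0,1)\times\mathbb T^d$. Hence there are a smooth mean-zero $h$ and a closed interval $I'\subset(0,1)$ on which $\langle w_t,h\rangle\ge1$.

Let $a(t)\ge0$ be smooth and supported in $I'$, with $\|ah\|_*\le c_0/2$. Integration by parts gives

$$\int_0^1B_t(h,h)\,a\dot a\,dt=-\frac12\int_0^1\dot B_t(h,h)\,a^2\,dt.$$

Theorem 4.1 therefore implies

$$\theta(\rho^*+ah)-\theta(\rho^*)\ge\int_0^1a\,dt-C\|a\|_\infty^2. \tag{24}$$

**The grid term.** Divide $I'$ into $2(N+1)$ equal windows. At least $N+1$ of them contain no observation time in their interiors. On each of these, let $a$ be a rescaled copy of $\omega$ multiplied by $c_2N^{-1-\alpha}$. For a small constant $c_2$, the perturbation is admissible and (24) is at least of order $N^{-1-\alpha}$. The two models give the same law to the data, so $\mathfrak R_{n,N}(f,g)\gtrsim N^{-1-\alpha}$.

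By (7), the drifts of these two models differ by $\dot a\,\nabla Gh+O(\|a\|_\infty)$. For large $N$, their distance in $L^2([0,1]\times\mathbb T^d)$ is therefore of order $N^{-\alpha}$. This proves the statement about drift estimation in Section 5.

**The parametric term.** Let $a$ be a single copy of $\omega$ rescaled to $I'$ and multiplied by $c_3n^{-1/2}$. The chi-square divergence between the two data laws is at most $(1+Cc_3^2/n)^n-1$, which is below $1/4$ for small $c_3$. By (24), the targets differ by at least a constant times $n^{-1/2}$. The testing argument of Section D.2 gives $\mathfrak R_{n,N}(f,g)\gtrsim n^{-1/2}$.

Together with (23), these bounds complete the proof of Theorem 5.1.

Finally, fix nonconstant $f,g$ bounded by one. Any estimator $\hat\pi$ gives an estimator $\langle\hat\pi,f\otimes g\rangle$ of $\theta$ with error at most $\|\hat\pi-\pi\|_{L^1}$. Hence $\mathfrak R^{\rm TV}_{n,N}\ge\mathfrak R_{n,N}(f,g)$, which completes the proof of Theorem 5.2. ∎
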